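# The Sparsity Limit of Adaptive Continuation in Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive continuation scheme of SpaRSA sets each regularization parameter to a fixed fraction of the largest correlation between the columns and the current residual. With exact subproblem solutions, the parameter decreases geometrically. We ask whether the scheme still terminates when the solutions are inexact. We consider noiseless data and stages that take at least a fixed number $K$ of shrinkage steps before stopping on a small relative change in the objective. For a $k\times n$ Gaussian matrix with $k\le n$ and $\log n=o(k)$, we show that the largest sparsity at which the scheme terminates on all signals is, with probability tending to one, of order $(k/\log n)^{K/(K+1)}$. Above this level there are signals on which the parameter oscillates forever. The case $K=1$ is the published scheme, including its Barzilai-Borwein steps and acceptance test. We also give a sufficient restricted isometry condition, of order $s^{-1/(2K)}$ for sparsity $s$, and show that this order cannot be improved. In contrast, a signal fixed independently of the Gaussian matrix is recovered with high probability up to sparsity of order $k/\log n$, even with one step per stage.**

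***Index Terms*—Compressed Sensing, Continuation, Iterative Shrinkage/Thresholding, Restricted Isometry.**

## I. Introduction

### A. Problem Formulation

This paper concerns the choice of regularization parameters in continuation methods for

$$\min_{x\in\mathbb R^n}\ \phi_\tau(x):=\tfrac12\|y-Ax\|_2^2+\tau\|x\|_1, \tag{1}$$

where $A\in\mathbb R^{k\times n}$ and $\tau>0$. Throughout, $y=Ax^*$ for a nonzero vector $x^*$ with at most $s$ nonzero entries. We write $g(x)=A^T(Ax-y)$.

Shrinkage algorithms are slow for small $\tau$. Continuation addresses this by solving (1) approximately for a sequence of parameters $\tau_0,\tau_1,\dots$, with each *stage* starting from the output of the previous one. Wright, Nowak, and Figueiredo [17, Section III] proposed to compute this sequence from the iterates, by the rule

$$\tau_t=\max\{\zeta\|g(x^t)\|_\infty,\ \tau\},\qquad 0<\zeta<1, \tag{2}$$

and to stop after the first stage with $\tau_t=\tau$. They observed that exact solutions reduce the parameter by the factor $\zeta$ at every stage, and reported that the behavior with inexact solutions is usually better.

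With inexact solutions, however, (2) is a feedback loop: the error left by one stage determines the objective of the next. Nothing in the rule forces $\tau_t$ to decrease. We ask on which problems the loop terminates, and how the answer depends on the work done in each stage.

### B. Overview of the Results

Suppose that each stage takes at least $K$ steps and then stops by the relative-change test of [17]. For Gaussian matrices, we show that termination on all $s$-sparse signals is governed by

$$s_K=(k/\log n)^{K/(K+1)}. \tag{3}$$

Below a constant multiple of $s_K$, the parameter decreases geometrically for every signal. Above another constant multiple, some signal traps it in an oscillation between two levels. The published scheme ($K=1$) therefore has a uniform guarantee only up to sparsity of order $\sqrt{k/\log n}$. No fixed $K$ reaches the order $k/\log n$ that prescribed parameter sequences attain.

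The exponent arises as follows. A change of parameter moves up to $s$ components, each by about $\tau_t$, so the first step of a stage has length up to about $\sqrt s\,\tau_t$. Each step contracts this disturbance by roughly the restricted isometry constant $\delta$, leaving a remainder of length about $\delta^K\sqrt s\,\tau_t$. If the remainder is spread over many components, it has little effect on (2). We show that a Gaussian matrix contains $K$ groups of columns that pass the disturbance from one group to the next, and focus it on a single component at the $K$-th step. Rule (2) then raises the parameter.

The signals that cause this behavior depend on $A$. We also prove that a signal fixed in advance is safe up to sparsity of order $k/\log n$, which agrees with the good performance reported in [17].

### C. Related Work

Continuation for iterative shrinkage/thresholding (IST) was developed by Hale, Yin, and Zhang [8]. Hager, Phan, and Zhang [7] obtained convergence rates for SpaRSA with a fixed parameter.

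The closest work to ours is that of Xiao and Zhang [18], who proved global linear convergence of continuation under restricted eigenvalue conditions. They prescribe a geometric sequence of parameters and solve each subproblem to an accuracy proportional to its parameter. Their bound on the number of steps per stage grows like $\log s$. Lin and Xiao [11] accelerated this method, and Eghbali and Fazel [6] extended it to decomposable norms. Ndiaye and Takeuchi [13] choose parameters adaptively while controlling duality gaps. With prescribed parameters, one step per stage suffices, under restricted isometry (Yang *et al.* [19]) or coherence conditions (Jiao, Jin, and Lu [9]). Thresholds computed from the residual also appear in learned IST [3], [10], with coherence-based guarantees. None of these results covers (2) with the stopping test of [17]. We know of no earlier example in which that scheme fails to terminate.

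A gap between uniform and nonuniform recovery is familiar for orthogonal matching pursuit [14], [15], whose classical analysis uses a restricted isometry constant of order $s^{-1/2}$ [4]. Our case $K=1$ borrows from that literature the idea of aligning a signal with the correlations of one column. The new elements are the chain of $K$ groups and the control of the iteration for all time. Our bound on the number of spurious nonzeros follows the counting argument of [19]. For fixed signals we use the leave-one-out technique [12], made uniform over the data-dependent thresholds and step lengths.

### D. Outline of the Paper

Section II specifies the scheme. Section III states the results and describes a safeguard that prevents cycling. Section IV discusses their scope. The proofs are in the Appendix.

## II. The Continuation Scheme

### A. The Framework

Let $\mathrm{soft}(u,\lambda)=\mathrm{sign}(u)\max\{|u|-\lambda,0\}$, applied componentwise. Stage $t$ consists of steps

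$$z^j=\mathrm{soft}\Big(z^{j-1}-\frac{g(z^{j-1})}{\alpha_j},\ \frac{\tau_t}{\alpha_j}\Big),\qquad d^j=z^j-z^{j-1}. \tag{4}$$

**Algorithm** *Adaptive Continuation*

1. set $x^0\leftarrow0$;
2. **for** $t=0,1,2,\dots$
3. &emsp;compute $\tau_t$ from (2) and set $z^0\leftarrow x^t$;
4. &emsp;apply (4) for $j=1,2,\dots$ until the stage ends;
5. &emsp;set $x^{t+1}$ to the last $z^j$;
6. &emsp;**if** $\tau_t=\tau$, **return** $x^{t+1}$.

### B. Choosing and Accepting $\alpha_j$

The matrices we consider have columns of approximately unit length. The trial value of $\alpha_j$ may be $1$, or the Barzilai-Borwein quotient $\|Ad\|_2^2/\|d\|_2^2$ of any earlier nonzero step $d$ [1]. It is safeguarded to an interval containing $[1/2,2]$ and increased until

$$\phi_{\tau_t}(z^j)\le\max_{\max\{j-1-M,0\}\le i<j}\phi_{\tau_t}(z^i)-\frac\sigma2\alpha_j\|d^j\|_2^2, \tag{5}$$

where $M\ge0$ and $0<\sigma\le1/2$. Our results hold for all such choices. They thus cover monotone and nonmonotone SpaRSA, as well as IST with unit step.

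### C. Ending a Stage

Fix an integer $K\ge1$ and a tolerance $\mathtt{tol}\in(0,\infty]$. The *$K$-step rule* ends the stage at the first $j\ge K$ for which

$$\frac{|\phi_{\tau_t}(z^j)-\phi_{\tau_t}(z^{j-1})|}{\phi_{\tau_t}(z^{j-1})}\le\mathtt{tol}. \tag{6}$$

The intermediate stages in [17] use $K=1$, $\mathtt{tol}=10^{-5}$, and $\zeta=0.2$. Taking $\mathtt{tol}=\infty$ gives exactly $K$ steps per stage.

## III. Termination and Cycling

Put $H=A^TA$, $E=H-I$, and $q=(1+\zeta)/2$. The restricted isometry constant $\delta_p$ is the largest spectral norm of a principal submatrix of $E$ of order at most $p$.

We say that the scheme *converges geometrically* if

$$\tau_{t+1}\le\max\{q\tau_t,\tau\}\quad\text{for all }t, \tag{7}$$

and its output is within Euclidean distance $\frac65\sqrt s\,\tau$ of $x^*$. It then uses at most $1+\lceil\log(\tau_0/\tau)/\log(1/q)\rceil$ stages.

To describe failure, define

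$$h=\min\Big\{\frac1\zeta,\ \frac{1+\zeta}{1-\zeta}\Big\}>1. \tag{8}$$

Along a sequence of problems, we say that the scheme *cycles* if it never terminates and, from some stage on, $\tau_t$ alternates between $(2+o(1))\tau$ and $(2h+o(1))\tau$. The $o(1)$ terms are uniform in $t$. For $\zeta=0.2$, the two levels are $2\tau$ and $3\tau$.

### A. Matrices with the Restricted Isometry Property

*Theorem 1:* Fix $K\ge1$, $\zeta\in(0,1)$, and $\mathtt{tol}\in(0,\infty]$.

(a) Suppose that $\delta_{3s}\le\delta$, where

$$\delta\le\zeta/40,\qquad(3\delta)^K\sqrt s\le(1-\zeta)/8. \tag{9}$$

If every stage takes finitely many and at least $K$ steps, the scheme converges geometrically for every $s$-sparse $x^*$ and every $\tau>0$.

(b) There are a constant $C=C(K,\zeta)$ and a sequence of $s\times s$ matrices, with $s\to\infty$ and $\delta_{3s}^K\sqrt s\le C$, having the following property. For each of these matrices and every $\tau>0$, there is a signal on which the scheme with the $K$-step rule cycles.

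The matrices in (b) have condition numbers tending to one, so each subproblem is very easy. The failure comes from the coupling between stages.

### B. Gaussian Matrices

We call $A$ *Gaussian* if its entries are independent $N(0,1/k)$ variables. The following is our main result.

*Theorem 2:* Fix $K\ge1$, $\zeta\in(0,1)$, and $\mathtt{tol}\in(0,\infty]$, and use the $K$-step rule. There are constants $c,C>0$, depending only on $K$ and $\zeta$, with the following property. Let $A$ be Gaussian, and let $k\to\infty$ with $k\le n$ and $\log n=o(k)$. With probability tending to one, for every $\tau>0$:

(a) the scheme converges geometrically for every $s$-sparse signal with $s\le c\,s_K$;

(b) there is a signal with at most $C\,s_K$ nonzero entries on which the scheme cycles.

### C. Signals Independent of the Matrix

*Theorem 3:* For every $\zeta\in(0,1)$ there is $c>0$ with the following property. Fix an $s$-sparse $x^*$ and $0<\tau\le\|x^*\|_\infty$. Let $A$ be Gaussian, with $n\ge2$ and $s\log n\le ck$. With probability at least

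$$1-\big(8+2\log_2(\|x^*\|_\infty/\tau)\big)/n^2,$$

the scheme converges geometrically whenever each stage takes a finite, positive number of steps.

### D. A Safeguard

Cycling is prevented by replacing (2), for $t\ge1$, with

$$\tau_t=\max\big\{\min\{\zeta\|g(x^t)\|_\infty,\ q\tau_{t-1}\},\ \tau\big\}. \tag{10}$$

*Proposition 4:* If $\delta_{3s}\le\zeta/40$, the scheme with (10) converges geometrically for every $s$-sparse signal and every $\tau>0$, even with one step per stage.

For Gaussian matrices, this restores uniform recovery up to sparsity of order $k/\log n$. Limiting the new parameter by a multiple of the old one is an existing idea (see [16]), and Proposition 4 is close to the results of [19]. We include it to show that the limit (3) is caused by the feedback in (2).

## IV. Concluding Remarks

For noiseless Gaussian measurements and a fixed $K$, we have determined up to constant factors the sparsity at which adaptive continuation ceases to terminate on all signals.

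The negative results concern the scheme as printed in [17]. An implementation that limits the number of stages, or leaves the loop when $\tau_t$ increases, will of course stop. The cycling signals have a dynamic range of order $s^2$, and our constants are large, so we make no claim about problems of the sizes tested in [17]. The exact constant in Theorem 2 and the case of $K$ growing with $k$ remain open.

## Appendix

We first establish two lemmas that hold under restricted isometry. We then construct the cycle, locate the required structure in a Gaussian matrix, and treat fixed signals.

Unmarked norms are Euclidean or spectral. Let $S$ be a set of $s$ indices containing the support of $x^*$, and define

$$\omega(\theta)=\|x^*-\mathrm{soft}(x^*,\theta)\|=\Big(\sum_i\min\{|x_i^*|,\theta\}^2\Big)^{1/2}.$$

This function is nondecreasing, with $\omega(\theta)\le\sqrt s\,\theta$ and $\omega(\lambda\theta)\le\lambda\omega(\theta)$ for $\lambda\ge1$. For all $\lambda>0$,

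$$\|\mathrm{soft}(x^*,\lambda\theta)-\mathrm{soft}(x^*,\theta)\|\le|\lambda-1|\,\omega(\theta). \tag{11}$$

### A. Behavior Within a Stage

The first lemma shows that the iterates remain sparse and follow $\mathrm{soft}(x^*,\tau_t)$, whether or not $\tau_t$ decreases.

*Lemma 5:* Let $\delta_{3s}\le\delta\le\zeta/40$ and $\kappa=8\delta/\zeta\le1/5$. Use either (2) or (10). In every stage, with $\theta=\tau_t$, each trial value of $\alpha_j$ lies in $[1-\delta,1+\delta]$ and is accepted. Moreover, $\|x^t-x^*\|\le(2/\zeta)\omega(\theta)$, and for $j\ge1$,

$$|\mathrm{supp}(z^j)\setminus S|\le\kappa^2s,\qquad\|z^j-\mathrm{soft}(x^*,\theta)\|\le\kappa\,\omega(\theta). \tag{12}$$

*Proof:* We use induction over the steps. Suppose that $z$ has at most $\kappa^2s$ nonzeros outside $S$, that $e=z-x^*$ satisfies $\|e\|\le(2/\zeta)\omega(\theta)$, and that $|\alpha-1|\le\delta$. The next point is

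$$z^+=\mathrm{soft}(x^*+w,\theta/\alpha),\qquad w=(I-H/\alpha)e.$$

Principal submatrices of $I-H/\alpha$ of order at most $3s$ have norm at most $3\delta$. Hence $\|w_{S\cup T}\|\le(6\delta/\zeta)\omega(\theta)$ whenever $|T|\le s$.

If such a set $T$ lies in $\mathrm{supp}(z^+)\setminus S$, then $\sqrt{|T|}\,\theta/\alpha\le(6\delta/\zeta)\sqrt s\,\theta$, so $|T|\le\kappa^2s<s$. This proves the first bound in (12). Nonexpansiveness of soft thresholding and (11) give

$$\|z^+-\mathrm{soft}(x^*,\theta)\|\le(6\delta/\zeta+2\delta)\omega(\theta)\le\kappa\,\omega(\theta).$$

In particular, $\|z^+-x^*\|\le\frac65\omega(\theta)$, so the hypotheses persist within the stage.

The step $d=z^+-z$ is $3s$-sparse, so if it is nonzero its Barzilai-Borwein quotient lies in $[1-\delta,1+\delta]$. Optimality in (4) gives $g(z)+\alpha d+\theta\xi=0$ for some $\xi\in\partial\|z^+\|_1$. Therefore

$$\phi_\theta(z^+)-\phi_\theta(z)\le\tfrac12\|Ad\|^2-\alpha\|d\|^2\le-\tfrac\alpha4\|d\|^2,$$

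and (5) holds.

It remains to bound $e=x^t-x^*$ at the start of a stage. Put $\tau_{-1}=\|x^*\|_\infty$ and $r=x^t-\mathrm{soft}(x^*,\tau_{t-1})$. Then $\|r\|\le\kappa\omega(\tau_{t-1})$, with $r=0$ for $t=0$. It follows that $\|e\|\le\frac65\omega(\tau_{t-1})$ and $\|r\|\le\|e\|/4$.

If $\tau_t\ge\zeta\tau_{t-1}$, the first inequality suffices. Otherwise, both parameter rules give $\|g(x^t)\|_\infty\le\tau_t/\zeta$. Since $e=g(x^t)-Ee$, and also $|e_i|\le|x_i^*|+|r_i|$, we have

$$|e_i|\le\min\{|x_i^*|,\tau_t/\zeta\}+|r_i|+|(Ee)_i|.$$

Taking norms over the support of $e$ yields $(3/4-\delta)\|e\|\le\omega(\tau_t)/\zeta$, as required. ∎

The second lemma describes the part of the gradient that a stage leaves unresolved.

*Lemma 6:* Under the assumptions of Lemma 5, let $v^j=(H-\alpha_jI)d^j$. For $j\ge1$,

$$g(z^j)=v^j-\theta\xi^j,\quad\xi^j\in\partial\|z^j\|_1,\qquad d^{j+1}=-\Lambda_jv^j/\alpha_{j+1}. \tag{13}$$

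Here $\Lambda_j$ is diagonal with entries in $[0,1]$, and its $i$-th entry is $1$ if $z_i^jz_i^{j+1}>0$. Moreover,

$$\|d^j\|\le(3\delta)^{j-1}\|d^1\|,\qquad\|v^j\|_\infty\le(3\delta)^j\|d^1\|. \tag{14}$$

*Proof:* The first identity follows from the optimality condition for (4). With $\alpha=\alpha_{j+1}$, we have $z^j=\mathrm{soft}(z^j+\theta\xi^j/\alpha,\theta/\alpha)$, and $z^{j+1}$ is obtained by subtracting $v^j/\alpha$ from the first argument. Taking $\Lambda_j$ to contain the difference quotients of the soft threshold gives the second identity.

By (12), the support of $d^j$, together with that of $d^{j+1}$ or with any single index, has at most $3s$ elements. On such a set, $H-\alpha_jI$ has norm at most $2\delta$. This gives (14). ∎

Since $y\ne0$, the minimum of $\phi_\theta$ is positive. Thus (14) also shows that the $K$-step rule ends every stage.

*Proof:* (Theorem 1(a) and Proposition 4) The error bound follows in both cases from (12), and (10) implies (7) directly. For Theorem 1(a), Lemma 5 gives $\|d^1\|\le4\sqrt s\,\tau_t/\zeta$. By (9), (13), and (14),

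$$\zeta\|g(x^{t+1})\|_\infty\le\zeta\tau_t+4(3\delta)^K\sqrt s\,\tau_t\le q\tau_t.\qquad∎$$

### B. Construction of the Cycle

Define constants depending only on $\zeta$:

$$P=\frac h\zeta-1,\quad b_1=\frac{2+h}3,\quad b_2=\frac{1+2h}3,\quad b_3=\zeta^{-3/2},\quad B=\frac{2P}{b_2-b_1}.$$

Then $1<b_1<b_2<h\le1/\zeta<b_3$ and $P>0$. Also,

$$\zeta(1+P)=h,\qquad\zeta\max\{h,|h-P|\}=\max\{\zeta h,\ (1-\zeta)h-\zeta\}=1, \tag{15}$$

where the last equality follows from (8).

Let $m$ be even. Take $S_0=\{1,2\}$ and disjoint sets $S_1,\dots,S_K\subset\{3,\dots,n\}$ of size $m$. Let $S$ be the union of $S_0,\dots,S_K$, so that $s=Km+2$. Let $u_0$ be the first coordinate vector, and put

$$u_l=\mathbf 1_{S_l}/\sqrt m\quad(1\le l\le K),\qquad W=\sum_{l=1}^Ku_{l-1}u_l^T,\qquad J=W+W^T.$$

A sequence of matrices, with $m\to\infty$, *carries a chain* if there are such sets, and positive numbers $\gamma$ and $\varepsilon\to0$, for which $\gamma^K\sqrt m\to B$, $\delta_{3s}=O(\gamma)$, and

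$$\|(E-\gamma J)_{UU}\|\le\varepsilon\gamma\qquad\text{for all }U=S\cup T\text{ with }|T|\le\gamma m. \tag{16}$$

Note that $\gamma\asymp m^{-1/(2K)}$. We enlarge $\varepsilon$ so that it dominates $\gamma$, $m^{-1/2}$, and $|\gamma^K\sqrt m-B|$. In this subsection $m$ is large, Lemmas 5 and 6 apply with $\delta=O(\gamma)$, and implicit constants are independent of $m$ and $t$.

Scaling $x^*$ and $\tau$ by a common factor scales the whole run, so we take $\tau=1/2$. Let $L$ be the least integer with $R:=\zeta^{-L}\ge m^2$. The signal vanishes outside $S$ and is defined as follows:

- $x_1^*=x_2^*=R$;
- on $S_l$, for $1\le l<K$, half the entries equal $b_3$ and half equal $-b_3$;
- on $S_K$, half the entries equal $(-1)^Kb_2$ and half equal $(-1)^{K+1}b_1$.

Finally, let

$$\psi(\theta)=\frac{\min\{\theta,b_2\}-\min\{\theta,b_1\}}{b_2-b_1},$$

which equals $0$ for $\theta\le b_1$ and $1$ for $\theta\ge b_2$. The next lemma reduces a stage to a scalar map.

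*Lemma 7:* Suppose that the matrices carry a chain, and use the signal above with the $K$-step rule. Write $\theta=\tau_t$ and $\theta'=\tau_{t-1}$, where $\tau_{-1}=R$.

(i) If $b_3\le\theta\le qR$ and $b_3\le\theta'\le2\theta/\zeta$, then $\|g(x^{t+1})\|_\infty=\theta(1+O(\gamma))$.

(ii) If $1/2\le\theta\le\zeta^{-5/4}$ and $\theta'\le\zeta^{-3}$, then

$$\|g(x^{t+1})\|_\infty=\max\big\{\theta,\ |\theta+P(\psi(\theta')-\psi(\theta))|\big\}+O(\varepsilon).$$

*Proof:* Let $D=\mathrm{soft}(x^*,\theta)-\mathrm{soft}(x^*,\theta')$. Since $\omega(\theta)=O(\theta+\sqrt m)$, Lemma 5 gives

$$\|d^1-D\|=O\big(\gamma(\theta+\theta'+\sqrt m)\big). \tag{17}$$

It also shows that, in both cases, the first two entries of $z^j$ are positive for $j\ge1$. Thus $\xi_1^j=\xi_2^j=1$ in (13).

In case (i), $D$ is supported on $\{1,2\}$, so $\|d^1\|=O(\theta+\gamma\sqrt m)$. By (14), the last $v^j$ of the stage has maximum norm $O(\gamma^K\theta+\gamma^{K+1}\sqrt m)=O(\gamma\theta)$. The claim follows from (13).

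In case (ii), every $z^j-x^*$ has $O(m)$ nonzeros and norm $O(\sqrt m)$. Hence $\phi_\theta(z^j)=\theta\|x^*\|_1+O(m)$, while $\theta\|x^*\|_1\ge m^2$. The left side of (6) is therefore $O(1/m)$, and the stage has exactly $K$ steps.

The definition of the signal gives $\|D\|_\infty=O(1)$, $u_l^TD=0$ for $1\le l<K$, and

$$u_K^TD=(-1)^K\frac{\sqrt m}2(b_2-b_1)\big(\psi(\theta')-\psi(\theta)\big). \tag{18}$$

Put $X_j=\gamma^{j-1}\sqrt m$. By (14), $\|d^j\|=O(X_j)$. We claim that, for $1\le j\le K$,

$$\begin{aligned}
&\|d^j\|_\infty=O(\varepsilon X_j),\qquad u_l^Td^j=O(\varepsilon X_j)\quad(0\le l\le K-j),\\
&u_{K-j+1}^Td^j=(-\gamma)^{j-1}u_K^TD+O(\varepsilon X_j).
\end{aligned} \tag{19}$$

For $j=1$, this follows from (17). Assume (19) for some $j\le K$, and write

$$v^j=\gamma Jd^j+(1-\alpha_j)d^j+(E-\gamma J)d^j. \tag{20}$$

The vector $d^j$ has $O(\gamma^2m)$ nonzeros outside $S$, so (16) applies to the union of $S$, its support, and any one further index. The last two terms of (20) thus have maximum norm $O(\varepsilon X_{j+1})$. Every entry of $Jd^j$ other than the first is at most $2\|d^j\|/\sqrt m$ in modulus. Consequently,

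$$\|v^j-\gamma(u_1^Td^j)u_0\|_\infty=O(\varepsilon X_{j+1}). \tag{21}$$

Suppose that $j<K$. Then $u_1^Td^j=O(\varepsilon X_j)$, so (21) and (13) give $\|d^{j+1}\|_\infty=O(\varepsilon X_{j+1})$. This also bounds $u_0^Td^{j+1}$.

Now let $1\le l\le K-j$. Since $Ju_l=u_{l-1}+u_{l+1}$, equations (16), (19), and (20) give

$$u_l^Tv^j=\gamma\,u_{l+1}^Td^j+O(\varepsilon X_{j+1}).$$

On $S_l$, the entries of $\mathrm{soft}(x^*,\theta)$ have modulus at least $\zeta^{-3/2}-\zeta^{-5/4}>0$. By (12), both $z^j$ and $z^{j+1}$ have the same signs as these entries at all but $O(\gamma^2m)$ indices. Hence $\|(I-\Lambda_j)u_l\|=O(\gamma)$. Using also $\|v_S^j\|=O(X_{j+1})$ and $\alpha_{j+1}=1+O(\gamma)$, we obtain from (13)

$$u_l^Td^{j+1}=-\gamma\,u_{l+1}^Td^j+O(\varepsilon X_{j+1}).$$

This proves (19) for $j+1$.

Finally, take $j=K$ in (21). Since $X_{K+1}=B+O(\varepsilon)$, equations (18) and (19) yield

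$$\big\|v^K+P(\psi(\theta')-\psi(\theta))u_0\big\|_\infty=O(\varepsilon).$$

By (13), the first entry of $g(x^{t+1})$ is $-\theta-P(\psi(\theta')-\psi(\theta))+O(\varepsilon)$. The second is $-\theta+O(\varepsilon)$, and all others have modulus at most $\theta+O(\varepsilon)$. ∎

We can now follow the scheme from the origin into the cycle.

*Lemma 8:* Under the assumptions of Lemma 7, the scheme cycles.

*Proof:* We have $\|Ex^*\|_\infty=O(\gamma\|x^*\|)=O(\gamma R)$, so $\tau_0=\zeta R(1+O(\gamma))$. Since $L=O(\log m)$, we also have $\gamma L\to0$. Lemma 7(i) therefore applies inductively to stages $0,\dots,L-3$, and gives

$$\tau_t=\zeta^{t+1-L}(1+o(1)),\qquad 0\le t\le L-2.$$

At stage $L-2$, part (ii) applies with $\psi(\theta)=\psi(\theta')=1$. Hence $\tau_{L-1}=1+o(1)$.

From then on, part (ii) gives two alternating updates:

- If $\tau_t$ is near $1$ and $b_2\le\tau_{t-1}\le\zeta^{-3}$, then $\tau_{t+1}=\zeta(\tau_t+P)+O(\varepsilon)$.
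- If $\tau_t$ is near $h$ and $\tau_{t-1}\le b_1$, then $\tau_{t+1}=\zeta\max\{\tau_t,|\tau_t-P|\}+O(\varepsilon)$.

Without their error terms, both updates are $\zeta$-Lipschitz. By (15), the first sends $1$ to $h$ and the second sends $h$ to $1$.

Let $\rho_t$ be the distance of $\tau_t$ from the corresponding term of $1,h,1,h,\dots$, starting at $t=L-1$. While $\rho_t$ is below a small constant, the updates apply and give $\rho_{t+1}\le\zeta\rho_t+O(\varepsilon)$. By induction,

$$\rho_t\le\rho_{L-1}+O(\varepsilon)/(1-\zeta)=o(1)$$

for all $t\ge L-1$. In particular, $\tau_t$ never reaches $1/2$. ∎

*Proof:* (Theorem 1(b)) Take $n=s$, $\gamma=(B/\sqrt m)^{1/K}$, and $A=(I+\gamma J)^{1/2}$ for large even $m$. Since $\|J\|\le2$, we have $\delta_{3s}\le2\gamma$ and $\delta_{3s}^K\sqrt s\le2^KB\sqrt{K+1}$. The left side of (16) vanishes, so Lemma 8 applies. ∎

### C. Chains in Gaussian Matrices

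We use the following bound from [5]. If $A$ is Gaussian, $U$ is a fixed set of $p$ indices, and $u\ge0$ satisfies $\sqrt p+u\le\sqrt k$, then

$$\Pr\big\{\|E_{UU}\|>3(\sqrt p+u)/\sqrt k\big\}\le2e^{-u^2/2}. \tag{22}$$

A union bound shows that, when $s\log n/k$ is small enough,

$$\delta_{3s}\le C_0\sqrt{s\log n/k} \tag{23}$$

with probability at least $1-2n^{-2}$, for an absolute constant $C_0$. We also use the fact that the maximum of $N$ independent standard normal variables has variance at most one, and mean of order $\sqrt{\log N}$ [2].

*Lemma 9:* In the regime of Theorem 2, with probability tending to one, $A$ carries a chain with $m\asymp s_K$.

*Proof:* Let $N=\lfloor n^{1/(K+2)}\rfloor$, and let $\mu\asymp\sqrt{\log n}$ be the mean of the maximum just mentioned. Let $m$ be an even integer nearest to $(B^2(k/\mu^2)^K)^{1/(K+1)}$, and put $\gamma=\mu\sqrt{m/k}$. Then

$$m\asymp s_K\to\infty,\qquad\gamma^K\sqrt m\to B,\qquad\gamma^2\asymp m\log n/k.$$

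Thus (23) gives $\delta_{3s}=O(\gamma)$.

For (16), we use a convenient realization of the law of $A$. Since $KmN=o(n)$, we can fix disjoint sets $Q_1,\dots,Q_K\subset\{3,\dots,n\}$, each divided into $m$ groups of size $N$. Let $\tilde A$ be Gaussian, with columns $\tilde a_i$, and let $G_1,\dots,G_n$ be standard normal variables, independent of each other and of $\tilde A$. Form $S_l$ by taking from each group of $Q_l$ the index with the largest $G_i$. Put $w_l=\tilde Au_l/\|\tilde Au_l\|$, and define the columns of $A$ by

$$a_i=\tilde a_i+\big(G_i/\sqrt k-w_{l-1}^T\tilde a_i\big)w_{l-1},\qquad i\in Q_l,$$

with $a_i=\tilde a_i$ for all other indices.

Condition on the variables indexed outside $Q_l\cup\dots\cup Q_K$. Then $w_{l-1}$ is fixed, and the columns $a_i$, $i\in Q_l$, are independent $N(0,I/k)$ vectors. Hence $A$ is Gaussian. Also, $S$ is independent of $\tilde A$.

We can write

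$$A=\tilde A+\gamma\sum_{l=1}^Kw_{l-1}u_l^T+\Delta.$$

For $i\in Q_l$, column $i$ of $\Delta$ is $F_iw_{l-1}/\sqrt k$, where

$$F_i=G_i-\mu\mathbf 1_{\{i\in S\}}-\sqrt k\,w_{l-1}^T\tilde a_i.$$

The other columns vanish, and for them we set $F_i=0$.

The last term of $F_i$ is standard normal conditionally on $G$. Therefore $\mathbb E\sum_{i\in S}F_i^2\le2Km$. By Markov's inequality and Gaussian tail bounds, with probability tending to one,

$$\sum_{i\in S}F_i^2\le m\sqrt{\log n},\qquad\max_{i\notin S}|F_i|\le4\sqrt{\log n}.$$

Uniformly over the sets $U$ in (16), it follows that

$$\|\Delta_U\|^2\le\big(m\sqrt{\log n}+16\gamma m\log n\big)/k=o(\gamma^2).$$

Next, condition on $S$ and apply (22) to $\tilde A$, with a union bound over $T$ only. With probability tending to one, uniformly in $U$,

$$\|\tilde A_U^T\tilde A_U-I\|=O\Big(\sqrt{(s+\gamma m\log n)/k}\Big)=o(\gamma).$$

In particular, $\|w_l-\tilde Au_l\|=o(\gamma)$. Thus $A_U=\tilde A_U(I+\gamma W_{UU})+o(\gamma)$ in spectral norm, and $A_U^TA_U=I+\gamma J_{UU}+o(\gamma)$. This is (16), with a deterministic sequence $\varepsilon\to0$. The existence of suitable sets $S_l$ is a property of $A$ alone, so the auxiliary variables play no further role. ∎

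*Proof:* (Theorem 2) For $s=\lfloor c\,s_K\rfloor$, the bound (23) tends to zero and gives $(3\delta_{3s})^K\sqrt s\le(3C_0)^Kc^{(K+1)/2}$. For small $c$, condition (9) holds, and it then holds for every smaller $s$. This proves (a). Part (b) follows from Lemmas 8 and 9. ∎

### D. Fixed Signals

We use Dudley's entropy bound combined with Gaussian concentration [2]. Suppose that $\mathcal C$ contains the origin, lies in the ball of radius $\rho$ about it, and has Euclidean covering numbers $\mathcal N(r)$. For a standard normal vector $G$, with probability at least $1-2e^{-u^2/2}$,

$$\sup_{v\in\mathcal C}|G^Tv|\le C\int_0^\rho\sqrt{\log\mathcal N(r)}\,dr+\rho u, \tag{24}$$

where $C$ is absolute.

*Proof:* (Theorem 3) Set $\delta=\zeta(1-\zeta)/200$ and $\Gamma=4/\zeta$. For small $c$, (23) gives $\delta_{3s}\le\delta$ except with probability $2n^{-2}$. Lemma 5 then supplies the error bound, so only (7) needs proof.

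Number the steps consecutively across stages by $\ell=1,2,\dots$. Write $\beta_\ell\in[1-2\delta,1+2\delta]$ for the reciprocal of $\alpha$ at step $\ell$, and $\lambda_\ell=\beta_\ell\tau_t$ for its threshold. The errors satisfy

$$e^\ell=\mathrm{soft}\big(x^*+(I-\beta_\ell H)e^{\ell-1},\lambda_\ell\big)-x^*. \tag{25}$$

This also holds for $\ell=0$ if we set $e^{-1}=0$, $\beta_0=1$, and $\lambda_0=\|x^*\|_\infty$.

*Step 1: a bound uniform over parameter histories.* Fix $i$ and $\lambda>0$, and put $V=S\setminus\{i\}$. Consider (25) with $x^*$ and $H$ replaced by $x_V^*$ and $H_{VV}$, started at zero. Let $\mathcal F_i(\lambda)$ be the set of outputs from all finite parameter lists of the following kind: the step that is $j$ places before the last has multiplier $\beta^{(j)}\in[1-2\delta,1+2\delta]$ and threshold $\Gamma^j\lambda p_j$, with $p_j\in[0,1]$. Initial steps with zero threshold have no effect, so any two lists can be given the same length.

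This set depends on $A$ only through $A_V$. Condition on $A_V$, with $\|E_{VV}\|\le\delta$. Each step is then $4\delta$-Lipschitz in its input, and $4\delta\Gamma\le1/2$. Using $|\mathrm{soft}(x+w,\lambda)-x|\le|w|+\lambda$, we find that the vector produced $j$ steps before the last has norm at most $2\sqrt s\,\Gamma^j\lambda$. Changing the parameters one at a time shows that two outputs differ in norm by at most

$$4\Gamma\sqrt s\,\lambda\sum_{j\ge0}2^{-j}\big(|p_j-\bar p_j|+|\beta^{(j)}-\bar\beta^{(j)}|\big).$$

To approximate all outputs within $r\sqrt s\,\lambda$, for $0<r\le1$, it suffices to discretize the last $O(\log(2/r))$ steps with mesh of order $r$. The logarithm of the covering number is therefore $O(\log^2(2/r))$, with constants depending only on $\zeta$.

The column $a_i$ is independent of $A_V$. Applying (24) to $A_V\mathcal F_i(\lambda)/\sqrt k$ with $u^2=6\log n$ gives, except with probability $2n^{-3}$,

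$$\sup_{f\in\mathcal F_i(\lambda)}|a_i^TA_Vf|\le C(\zeta)\lambda\sqrt{s\log n/k}\le\delta\lambda, \tag{26}$$

provided that $c$ is small. We impose (26) for every $i$ and every $\lambda=2^{1-j}\|x^*\|_\infty\ge\tau/2$ with integer $j\ge0$. There are at most $3+\log_2(\|x^*\|_\infty/\tau)$ such values, so the total failure probability is as stated in the theorem.

*Step 2: comparison with the actual run.* Let $f_i^\ell$ be the output of the reduced recursion for $V=S\setminus\{i\}$, driven by the actual parameters of steps $0,\dots,\ell$. We prove by induction that

$$\lambda_\ell\in[\tau/2,\,2\|x^*\|_\infty],\qquad\lambda_{\ell-1}\le\Gamma\lambda_\ell\quad(\ell\ge1), \tag{27}$$

and that, for every $i$,

$$\mathrm{supp}(e^\ell)\subseteq S,\qquad\|e^\ell\|_\infty\le2\lambda_\ell,\qquad\|e_V^\ell-f_i^\ell\|\le\lambda_\ell. \tag{28}$$

These statements are immediate for $\ell=0$. Suppose that they hold through step $\ell$. Then $f_i^\ell\in\mathcal F_i(\lambda)$ for one of the chosen values $\lambda\le2\lambda_\ell$. From

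$$(Ee^\ell)_i=E_{ii}e_i^\ell+a_i^TA_Vf_i^\ell+E_{iV}(e_V^\ell-f_i^\ell)$$

and (26), we obtain

$$\|Ee^\ell\|_\infty\le5\delta\lambda_\ell. \tag{29}$$

We first check (27) for the next step. Within a stage, it is immediate. For $\ell=0$, (29) gives $\zeta(1-5\delta)\lambda_0\le\tau_0\le\lambda_0$, which suffices.

If step $\ell$ ends a nonfinal stage $t$, its vector $v=(E+(1-\alpha)I)(e^\ell-e^{\ell-1})$ satisfies

$$\|v\|_\infty\le7\delta(\lambda_\ell+\lambda_{\ell-1})\le14\delta(1+\Gamma)\tau_t\le\tfrac12(1-\zeta)\tau_t.$$

By (13), this proves (7) for that stage. It also gives $\|g(x^{t+1})\|_\infty\ge\tau_t/2$ when $x^{t+1}\ne0$. When $x^{t+1}=0$, the same inequality holds because $\|g(0)\|_\infty=\tau_0/\zeta\ge\tau_t$. Thus $\zeta\tau_t/2\le\tau_{t+1}\le\tau_0$ and $\tau_{t+1}\ge\tau$, which give (27).

It remains to check (28). By (27)–(29),

$$\|(I-\beta_{\ell+1}H)e^\ell\|_\infty\le14\delta\lambda_\ell\le\lambda_{\ell+1}.$$

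With (25), this proves the first two statements of (28) for $\ell+1$. On $V$, the full and reduced recursions differ only through their inputs and the term $\beta_{\ell+1}E_{Vi}e_i^\ell$. Hence

$$\|e_V^{\ell+1}-f_i^{\ell+1}\|\le4\delta\lambda_\ell+4\delta\lambda_\ell\le\lambda_{\ell+1}.$$

This completes the induction, and with it the proof of (7). ∎

## References

[1] J. Barzilai and J. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[3] X. Chen, J. Liu, Z. Wang, and W. Yin, "Hyperparameter tuning is all you need for LISTA," *Advances in Neural Information Processing Systems*, 2021.

[4] M. Davenport and M. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Transactions on Information Theory*, vol. 56, pp. 4395–4401, 2010.

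[5] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366, 2001.

[6] R. Eghbali and M. Fazel, "Decomposable norm minimization with proximal-gradient homotopy algorithm," arXiv:1501.06711, 2015.

[7] W. Hager, D. Phan, and H. Zhang, "Gradient-based methods for sparse recovery," *SIAM Journal on Imaging Sciences*, vol. 4, pp. 146–165, 2011.

[8] E. Hale, W. Yin, and Y. Zhang, "Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence," *SIAM Journal on Optimization*, vol. 19, pp. 1107–1130, 2008.

[9] Y. Jiao, B. Jin, and X. Lu, "Iterative soft/hard thresholding with homotopy continuation for sparse recovery," arXiv:1704.03121, 2017.

[10] Z. Li, K. Wu, Y. Guo, and C. Zhang, "Learned ISTA with error-based thresholding for adaptive sparse coding," *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2024.

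[11] Q. Lin and L. Xiao, "An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization," *Computational Optimization and Applications*, vol. 60, pp. 633–674, 2015.

[12] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Foundations of Computational Mathematics*, vol. 20, pp. 451–632, 2020.

[13] E. Ndiaye and I. Takeuchi, "Continuation path with linear convergence rate," arXiv:2112.05104, 2021.

[14] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampling Theory in Signal and Image Processing*, vol. 7, pp. 197–215, 2008.

[15] J. Tropp and A. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 53, pp. 4655–4666, 2007.

[16] Z. Wen, W. Yin, D. Goldfarb, and Y. Zhang, "A fast algorithm for sparse reconstruction based on shrinkage, subspace optimization, and continuation," *SIAM Journal on Scientific Computing*, vol. 32, pp. 1832–1857, 2010.

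[17] S. Wright, R. Nowak, and M. Figueiredo, "Sparse reconstruction by separable approximation," *IEEE Transactions on Signal Processing*, vol. 57, pp. 2479–2493, 2009.

[18] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM Journal on Optimization*, vol. 23, pp. 1062–1091, 2013.

[19] T. Yang, L. Zhang, R. Jin, S. Zhu, and Z.-H. Zhou, "A simple homotopy proximal mapping algorithm for compressive sensing," arXiv:1412.1205, 2014.
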